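# Free-horizon dynamic system optimum problems with first-in-first-out constraints: Asymptotic equivalence of link-based, intersection-movement-based, and path-based formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic system optimum simultaneous route and departure time choice (DSO-SRDTC) problems based on the link transmission model can be written in link, intersection-movement, or path variables. Long, Wang, and Szeto (2018) showed that the three linear programming formulations have the same optimal total system travel cost (TSTC), but that the formulations can disagree once first-in-first-out (FIFO) constraints are added. We show that this disagreement is an effect of time discretization. We assume that link travel and wave times are multiples of a base interval, and that capacities are constant on base intervals and eventually constant and positive. We also allow vehicle holding and leave the end of the study period free. If each base interval is cut into $n$ steps, then on any network and with any number of destinations, the three optimal TSTCs with FIFO constraints lie within $O((\log\log n)^3/\sqrt{\log n})$ of the continuous-time FIFO optimum. With one destination, the gaps between them are $O(1/n)$, and this order is attained. With two destinations, no polynomial rate holds for all instances: for every $\varepsilon>0$, some instance has a gap of at least $n^{-\varepsilon}$ for all large $n$. If vehicle holding is forbidden, the gap need not vanish.

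**Keywords:** Dynamic traffic assignment; system optimum; link transmission model; first-in-first-out; time discretization; vehicle holding.

## 1. Introduction

System optimum dynamic traffic assignment supplies the benchmark against which pricing, signal control, and evacuation plans are judged (Merchant and Nemhauser, 1978; Ziliaskopoulos, 2000). With the link transmission model (LTM) of Yperman (2007), the problem captures queue spillback and can still be relaxed to a linear program. The relaxation has two unrealistic features: vehicles may overtake one another, and they may be held although they could advance. FIFO constraints remove the first feature at the price of non-convexity (Carey, 1992; Long and Szeto, 2019). Non-vehicle holding (NVH) constraints remove the second.

The models fall into three types according to how the vehicles on a link are classified: by destination (link-based), by destination and next link (intersection-movement-based), or by route (path-based). The first type is the smallest, while the last provides routes and enforces FIFO among them. Long, Wang, and Szeto (2018), hereafter LWS, proved that the three linear programs have the same optimal TSTC (their Theorem 1). With FIFO constraints, they obtained an ordering of the three optimal values (their Theorem 5) and examples in which it is strict. They gave no upper bound on the gaps.

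Related studies form three groups.

1. *Flow decomposition.* Graf, Harks, and Schwarz (2024) decompose continuous-time link flows with one source and one destination into flows on walks. Such decompositions need not respect a prescribed time grid.
2. *FIFO in network loading.* Jin and Jayakrishnan (2005) and Carey et al. (2014) examine the FIFO violations caused by discretization, and Bar-Gera and Carey (2022) construct a loading without them. These studies concern the propagation of given flows rather than optimal values.
3. *Convex control models.* Sipione, Como, and Nilsson (2026) obtain a tight multi-commodity relaxation by giving each commodity its own speed limit. No common FIFO order is imposed.

To our knowledge, no earlier result bounds the gaps between the three FIFO models. Small errors in cumulative flows are not enough for this purpose, because under FIFO an arbitrarily small flow heading for a closed link blocks all traffic behind it.

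This paper makes three contributions, under Assumptions 1 and 2 below (data aligned with a base interval, eventually constant positive capacities, and a free horizon).

First, we extend the equivalence theorem to the FIFO models in the limit of small time steps, with an explicit rate (Theorem 1). The result covers cyclic networks, multiple destinations, spillback, and temporary closures. The proof converts a link-based FIFO solution into a path-based one on the same grid.

Second, we show that the rate depends on the number of destinations. With one destination, the worst-case order is $1/n$ (Theorems 2 and 3(a)). With two, no power of $n$ is valid for all instances (Theorem 3(b)).

Third, we show that the equivalence fails under NVH constraints (Theorem 3(c)). The same example shows that the NVH part of Theorem 1 of LWS does not hold for arbitrary time-varying capacities.

Several tools are borrowed. Proposition 1 is an elementary variant of dynamic flow decomposition. Averaging flows over time windows is familiar from Fleischer and Skutella (2007). Our choice of window length uses the entropy increment argument for regularity lemmas (Tao, 2006). The piecewise linear optimum in Appendix A.6 follows ideas of Anderson and Philpott (1994) and Pullan (1995, 1997).

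Section 2 defines the models, Section 3 states the results, Section 4 gives the lower-bound examples, and Section 5 concludes. Appendix A contains the longer proofs.

## 2. The DSO-SRDTC problems on refined time grids

### 2.1. Notations

As in LWS, each origin feeds one source link, whose inflow capacity is infinite. Each destination is reached through one destination link, on which vehicles stay. Time is measured in base intervals.

| Symbol | Meaning |
|---|---|
| $A$, $A_S$ | sets of all links and of destination links |
| $\tau_a$, $\iota_a$ | free-flow and backward wave travel times of link $a$ |
| $H_a$ | storage of link $a$ |
| $Q_a(t)$, $C_a(t)$ | inflow and outflow capacities per unit time |
| $D$ | total demand of all origin-destination (OD) pairs |
| $\alpha,\beta,\gamma$ | unit costs of travel time, earliness, and lateness, with $0<\beta<\alpha<\gamma$ |
| $\sigma_s(t)$ | schedule delay cost $\beta(\underline k_s-t)^++\gamma(t-\bar k_s)^+$ at destination $s$ |

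**Assumption 1.** The numbers $\tau_a\ge1$, $\iota_a\ge0$, and $\underline k_s\le\bar k_s$ are integers, and $0<H_a\le\infty$. The capacities are nonnegative and constant on each interval $(k-1,k]$, $k\in\mathbb Z$. Outflow capacities are finite.

**Assumption 2.** There is an integer $T_0\ge\max_s\bar k_s$ after which all capacities are constant and positive. Every OD pair with demand is connected. The study period may end at any finite time.

Unless stated otherwise, constants in $O(\cdot)$ depend only on the instance. We put $q=\sum_a\max_tC_a(t)$.

### 2.2. Feasible solution sets

A *curve* is a nondecreasing Lipschitz function that is zero for $t\le0$ and constant for large $t$. On each link $a\notin A_S$, vehicles are divided into classes $\lambda$ with inflow and outflow curves $U_\lambda$ and $V_\lambda$. Their sums are $U_a$ and $V_a$. The LTM constraints are

$$V_\lambda(t)\le U_\lambda(t-\tau_a),\tag{1}$$

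$$\dot U_a\le Q_a,\qquad \dot V_a\le C_a,\qquad U_a(t)\le V_a(t-\iota_a)+H_a.\tag{2}$$

A destination link has only inflow curves, subject to $\dot U_a\le Q_a$.

**Definition 1 (Solutions).** Each of the following satisfies (1) and (2).

- In a *link-based solution*, the classes are the destinations, with curves $U_a^s,V_a^s$. Flow to each destination is conserved at intermediate nodes. All demand enters its source link and ends on its destination link.
- In a *movement-based solution* (short for intersection-movement-based), these curves are further split by next link $b$ into $U_{ab}^s,V_{ab}^s$. For each non-source link $b$, we have $U_b^s=\sum_aV_{ab}^s$.
- In a *path-based solution*, each used path $p=(a_0,\dots,a_L)$ has curves $F_{p,0},\dots,F_{p,L}$ that count entries into its links and have a common final value. These values sum to the OD demands. The classes are the *visits* $\lambda=(p,i)$, with $U_\lambda=F_{p,i}$ and $V_\lambda=F_{p,i+1}$.

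Paths may repeat links, as is necessary in cyclic networks (LWS, Example 6). A *partial* path-based solution may carry less than the demand. A solution *ends by $T$* if its curves are constant after $T$. It is *regular* if all $\dot U_a$ and $\dot V_a$ are at most $q$.

We call the points of $\mathbb Z/n$ *grid times* and the intervals between them *steps*. An *$n$-solution* is a solution whose curves are linear on every step.

### 2.3. FIFO and NVH conditions

**Definition 2 (FIFO).** A solution is FIFO at time $t$ if, for each $a\notin A_S$, there is $e_a(t)\le t-\tau_a$ such that

$$V_\lambda(t)=U_\lambda(e_a(t))\quad\text{for every class }\lambda\text{ on }a.\tag{3}$$

It is *$n$-FIFO* if this holds at all grid times.

**Definition 3 (NVH).** An $n$-solution is NVH if, for every $a\notin A_S$ and every step with end time $t$, at least one of the following is binding:

- the inequality $V_a(t)\le U_a(t-\tau_a)$;
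- the outflow capacity of $a$ in that step;
- the inflow capacity in that step, or the storage constraint at $t$, of some successor of $a$.

For $n$-solutions, these are Definitions 15–17 and 6–8 of LWS, which are the conditions used in their FIFO and NVH-FIFO models. We also allow $n=\infty$. Every solution is an $\infty$-solution, and $\infty$-FIFO means FIFO at all times.

### 2.4. Total system travel cost and the models

The continuous-time cost of a solution is

$$c=\alpha\sum_{a\notin A_S}\int(U_a-V_a)\,dt+\sum_s\sum_{a\in A_S}\int\sigma_s\,dU_a^s.\tag{4}$$

The TSTC of an $n$-solution, as defined by LWS, evaluates $\sigma_s$ at the end of the arrival step. It differs from $c$ by at most $\gamma D/n$.

Let $\eta_n,\bar\eta_n,\tilde\eta_n$ be the infima of the TSTC over link-based, movement-based, and path-based $n$-FIFO $n$-solutions. A superscript $N$ indicates that NVH is also required. Let $\zeta_n$ be the link-based value with neither condition. Summing curves over classes preserves feasibility, FIFO, NVH, and cost, so

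$$\zeta_n\le\eta_n\le\bar\eta_n\le\tilde\eta_n,\qquad \eta_n^N\le\bar\eta_n^N\le\tilde\eta_n^N.\tag{5}$$

We often use *interpolation*. Let $\Gamma$ be a discrete set of times that contains the integers, is invariant under integer shifts, and has gaps at most $h$. Replace every curve by its linear interpolant on $\Gamma$. By Assumption 1, this preserves (1), (2), conservation, and regularity. It moves departures and arrivals by at most $h$, so

$$c\text{ changes by at most }(2\alpha+\gamma)Dh.\tag{6}$$

Interpolation does not in general preserve FIFO.

## 3. Asymptotic equivalence of the FIFO models

### 3.1. From link-based to path-based solutions

**Proposition 1.** Every link-based solution is the aggregate of a path-based solution that is FIFO at every time at which the link-based solution is. If the link curves have finitely many linear pieces, so do the path curves.

See Appendix A.1. It follows that $\eta_\infty=\bar\eta_\infty=\tilde\eta_\infty$. For finite $n$, the resulting path curves satisfy (3) at grid times but may bend inside steps. The next three propositions remove this obstacle.

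**Proposition 2.** There are an integer $\kappa$ and a number $\theta<1$, depending only on the instance, such that the following hold for all $n\le\infty$.

(a) A partial solution ending by an integer $T\ge T_0$ can be completed to a solution ending by $T+\kappa$. Each added vehicle with destination $s$ costs at most $\sigma_s(T)+(\alpha+\gamma)\kappa$. The completion preserves being an $n$-solution and being $n$-FIFO.

(b) Let $f$ be an $n$-FIFO path-based solution and $T>T_0$ an integer. There is a regular $n$-FIFO path-based solution that ends by $T+\kappa$ and costs at most $(1+O(\theta^T))c(f)$.

See Appendix A.2. Applying (a) to the empty solution shows that the optimal values are bounded uniformly in $n$.

### 3.2. Measuring and removing FIFO violations

Consider a path-based solution, and let $M_a$ be the total flow through link $a$. For each visit $\lambda$ to $a$, write

$$U_\lambda=R_\lambda^{\rm in}\circ U_a,\qquad V_\lambda=R_\lambda^{\rm out}\circ V_a.$$

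The functions $R_\lambda^{\rm in}$ and $R_\lambda^{\rm out}$ are nondecreasing and 1-Lipschitz on $[0,M_a]$. Their derivatives form probability vectors $\rho^{\rm in}(m)$ and $\rho^{\rm out}(m)$. These give the route mix at position $m$ of the entering and the leaving stream.

**Definition 4 (FIFO defect).** The defect of a path-based solution $f$ is

$$\Delta(f)=\sum_{a\notin A_S}\ \sum_{\lambda\text{ on }a}\int_0^{M_a}\left|\rho_\lambda^{\rm in}-\rho_\lambda^{\rm out}\right|dm.$$

**Proposition 3.** Let $n$ be finite and sufficiently large. Let $f$ be a regular $n$-FIFO path-based solution ending by an integer $T$. Then some interpolant $f'$ of $f$ changes slope at no more than $T\sqrt n+1$ times and satisfies

$$c(f')\le c(f)+O\!\left(\frac1{\log n}\right),\qquad \Delta(f')=O\!\left(T^{3/2}\sqrt{\frac{\log\log n}{\log n}}\right).$$

See Appendix A.3. Averaging at a given time scale may create a large defect, but it cannot do so at every scale.

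**Proposition 4.** Let $f$ be a regular piecewise linear path-based solution that ends by an integer $T$ and changes slope at no more than $J$ times. For each $n\le\infty$, there is a partial $n$-FIFO $n$-solution $g$ that ends by $T$ and satisfies $c(g)\le c(f)+O(1/n)$. The demand that $g$ omits is at most

$$\Delta(f)+e^{O(T)}J/n.$$

See Appendix A.4. Thus a defect can be removed exactly by withdrawing a comparable number of vehicles at their origins.

### 3.3. Comparison of the optimal TSTCs

**Theorem 1.** Under Assumptions 1 and 2, each of $\eta_n$, $\bar\eta_n$, and $\tilde\eta_n$ equals

$$\eta_\infty+O\!\left(\frac{(\log\log n)^3}{\sqrt{\log n}}\right)\qquad(n\to\infty).$$

In particular, the three FIFO formulations have the same limiting optimal TSTC.

See Appendix A.5.

**Theorem 2.** Under Assumptions 1 and 2, if there is only one destination, then

$$\zeta_n=\eta_n\le\bar\eta_n\le\tilde\eta_n\le\zeta_n+O(1/n).$$

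See Appendix A.6. In this case, the linear program determines the path-based FIFO value up to a first-order discretization error.

**Theorem 3.** There are acyclic instances with temporary closures that satisfy Assumptions 1 and 2 and have the following properties.

(a) One single-destination instance has $\bar\eta_n-\eta_n\ge1/(3n)$ whenever $n$ is not divisible by 3.

(b) For every $\varepsilon>0$, some two-destination instance has $\bar\eta_n-\eta_n\ge n^{-\varepsilon}$ for all large $n$.

(c) For every $M$, some two-destination instance has $\bar\eta_n^N-\eta_n^N\ge M$ for every finite $n$.

Examples 1–3 prove the three parts. By (5), the same lower bounds hold with path-based values in place of movement-based values.

## 4. Examples

In all examples, $\tau_a=\iota_a=1$. Unless specified, storages and inflow capacities are infinite, and outflow capacities equal 2. A *gate* is a link end whose capacity is as stated on certain windows, zero at all other times up to $T_0$, and 1 afterwards. All arrival windows are $[0,T_1]$, where $T_1<T_0$. A vehicle arriving after $T_1$ is *late*.

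**Example 1. The order $1/n$ with one destination.**

Fix $x\in(0,1)$. One unit of demand passes through a source link $o$, a link $u$, one of two parallel links $b_1,b_2$, and the destination link. Let $T_1=5$. The gates are listed in Table 1.

*Table 1. Gates in Example 1.*

| Gate | Exit of $o$ | Entry of $b_1$ | Exit of $b_1$ | Entry of $b_2$ | Exit of $b_2$ |
|---|---|---|---|---|---|
| Window | $(1,2]$ | $(2,3]$ | $(3,4]$ | $(3,4]$ | $(4,5]$ |
| Capacity | $1$ | $x$ | $x$ | $1-x$ | $1-x$ |

The *reference solution* saturates all gates up to $T_1$ and has no waiting on the source link. It is a link-based $n$-FIFO $n$-solution for every $n$, and no vehicle is late.

Now take a movement-based $n$-FIFO $n$-solution. Let $1+k$ be the last grid time in $[1,2]$ at which $U_{ub_2}=0$. Since $V_{ub_2}(3)=0$, condition (3) and linearity on steps give $e_u(3)\le1+k$. Hence at most $\min\{x,k\}$ vehicles enter $b_1$ in its window. Vehicles using the window of $b_2$ entered $u$ during $(1+k,2]$, so they number at most $\min\{1-x,1-k\}$. The number $\ell$ of late vehicles therefore satisfies

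$$\ell\ge|x-k|\ge\operatorname{dist}(x,\mathbb Z/n).\tag{7}$$

This example also shows why Assumption 2 leaves the horizon free. If $x$ is irrational and the horizon is fixed at 5, then for every finite $n$ only the link-based FIFO model is feasible.

**Example 2. Slow convergence with two destinations.**

Fix integers $K\ge5$ and $\Lambda\ge1$. There are two OD pairs, red and blue, with demands $(K-1)\Lambda$ and $(K-2)\Lambda$. The red source link leads to a link $u$. Link $u$ and the blue source link end at a common node. From there, parallel links $b_0,b_4,b_5,\dots,b_K$ lead to the node at which both destination links start. Each destination link has inflow capacity $K$ at all times.

Put $P_i=[3+(i-1)\Lambda,\,3+i\Lambda]$ for $1\le i\le K$. Let $T_1=4+(K+1)\Lambda$ and $W=[T_1-\Lambda,T_1]$. The gates are listed in Table 2.

*Table 2. Gates in Example 2.*

| Gate | Window | Capacity |
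|---|---|---|
| Exit of the red source link | $(1,2]$ | $(K-1)\Lambda$ |
| Exit of $u$ | all $P_i$ except $P_2$ | 1 |
| Exit of the blue source link | all $P_i$ except $P_1,P_3$ | 1 |
| Entry of $b_0$ | all $P_i$ | 1 |
| Entry of $b_i$, $i\ge4$ | $P_i$ | 1 |
| Exit of $b_0$ | $W$ | $K$ |
| Exit of $b_i$, $i\ge4$ | $W$ | 1 |

The reference solution again saturates all gates up to $T_1$ and has no waiting on source links. Write a time in $\bigcup_iP_i$ as $3+K\Lambda x$, and expand $x$ in base $K$ with digits named $1,\dots,K$. Color $x$ red if its first digit belonging to $\{1,2,3\}$ is 1 or 3, and blue if that digit is 2. This colors almost every $x$. At that time, send vehicles of the color of $x$ into $b_0$. During $P_i$ with $i\ge4$, send the other color into $b_i$. Discharge all links in FIFO order.

At relative position $x$ in $W$, link $b_0$ releases the color of $x$ at rate $K$. Prefixing a digit $i\ge4$ does not change the color, so the remaining links release the other color at total rate $K-3$. Both destination capacities are respected.

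Finally, interpolate this solution on $\mathbb Z/n$. On each parallel link, an exit at a grid time corresponds to an entry at a grid time, so (3) is preserved. Every other link carries only one destination. The reference solution is therefore a link-based $n$-FIFO $n$-solution without late vehicles.

**Proposition 5.** In Examples 1 and 2, suppose that $\gamma(T_0-T_1)\ge\alpha T_1+1$. Then the TSTC of any $n$-solution with $\ell$ late vehicles exceeds that of the reference solution by at least $\ell$.

**Proposition 6.** For every $\varepsilon>0$, the integers $K$ and $\Lambda$ in Example 2 can be chosen so that, for all large $n$, every movement-based $n$-FIFO $n$-solution has at least $n^{-\varepsilon}$ late vehicles. The choice does not depend on $T_0$.

See Appendices A.7 and A.8. Proposition 5 and (7) with $x=1/3$ give Theorem 3(a). Propositions 5 and 6 give Theorem 3(b).

**Example 3. A persistent gap under NVH constraints.**

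Take Example 1 with irrational $x$, and put $T_1=10$. Let $j$ be the head node of $b_1$ and $b_2$. Modify the network as follows.

- Two links $a_1,a_2$, each with storage 1, leave $j$ and lead to destinations $s_1,s_2$, respectively. The original demand goes to $s_1$. The outflow capacity of $a_1$ is 0 up to time 9 and 1 afterwards.
- A source link $o_2$ has an exit gate of capacity 1 on $(4,5]$. It leads to a link $a_3$ that ends at $j$.
- A source link $o_3$ ends at $j$ and has an exit gate of capacity 1 on $(6,7]$.

Each new source link carries one unit of demand to $s_2$.

In the link-based model, let the original demand follow the reference solution up to $j$ and leave $a_1$ during $(9,10]$. Then $a_1$ is full throughout $[5,9]$, which permits holding on $a_3$. Let both new source links saturate their gates without waiting. The flow from $o_3$ enters $a_2$ during $(6,7]$. The flow from $o_2$ waits on $a_3$ and enters $a_2$ during $(8,9]$. Both cross $a_2$ at free-flow speed.

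The only other waiting occurs on $u$, which has a closed successor, and on $a_1$, whose outflow capacity binds. Each link carries one destination. Hence this solution is NVH and FIFO, and $\eta_n^N\le30\alpha$.

In a movement-based NVH-FIFO $n$-solution, the argument for (7) shows that $a_1$ is never full before $T_0$. We claim that $V_{a_3}(t)=U_{a_3}(t-1)$ at all grid times $t\le6$.

Suppose this holds at the preceding grid time. Then the outflow rate of $a_3$ in the current step is at most 1, so its outflow capacity does not bind. If $a_2$ is full, it has received the entire demand of $o_2$, and the claim holds. Otherwise, the claimed equality is the only option left by Definition 3. This proves the claim by induction.

Thus every vehicle that leaves $o_2$ or $o_3$ before $T_0$ enters $a_2$ by time 7. However, $V_{a_2}(6)\le U_{a_2}(5)=0$, so the storage constraint gives $U_{a_2}(7)\le1$. At least one unit of demand arrives after $T_0$, and

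$$\bar\eta_n^N\ge\gamma(T_0-10).$$

Taking $T_0$ large proves Theorem 3(c).

*Remark.* Delete the demand to $s_1$ and the links it uses. The remaining part of the solution above shows that $\zeta_n\le20\alpha$. The lower bound used FIFO only to show that $a_1$ is not full, so every NVH solution still costs at least $\gamma(T_0-10)$.

Hence the equality between relaxed and NVH values in Theorem 1 of LWS fails for general time-varying capacities. Their perturbation (A66) raises cumulative flows in a single interval and need not keep them nondecreasing. The equality of their three relaxed values is unaffected, and none of our proofs uses the NVH equality.

## 5. Conclusions

Under Assumptions 1 and 2, and with holding allowed, the link-based, movement-based, and path-based FIFO models approximate one continuous-time optimal value. The smallest model can therefore replace the largest in the limit, and routes can be recovered from its solution. The gap is of first order with one destination. With two destinations, it can decay more slowly than any prescribed power of the time step. With NVH constraints, it can persist.

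The worst-case rate for several destinations remains open between the bounds of Theorems 1 and 3(b). Our lower bounds use temporary closures, so a faster rate may hold for time-invariant capacities.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

Release vehicles according to the inflow curves of the source links, and move them by the following random rule. A vehicle with destination $s$ that enters $a$ at time $t$ leaves when $V_a^s$ first reaches $U_a^s(t)$. If it leaves at $t'$, it takes the successor $b$ with probability $\dot U_b^s(t')/\sum_{b'}\dot U_{b'}^s(t')$, where $b'$ ranges over the successors of $a$.

The expected cumulative flows are the given curves. Indeed, suppose that the inflows agree up to an integer time $k$. By (1) and $\tau_a\ge1$, the outflows agree up to $k+1$. By conservation and the turning rule, so do the inflows. In particular, almost every vehicle meets positive denominators, spends at least $\tau_a$ on each link $a$, and reaches its destination after finitely many links.

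Let $F_{p,i}(t)$ be the expected number of vehicles whose whole route is $p$ and that have entered its $i$th link by $t$. These curves form a path-based solution with the given aggregate. Suppose that $V_a^s(t)=U_a^s(e_a(t))$ for all $s$. Then, up to a null set, a vehicle has left $a$ by $t$ exactly when it entered by $e_a(t)$. This gives (3) for every visit.

If the link curves are piecewise linear, exit times are piecewise linear in entry times, and turning probabilities are step functions. Then $\dot F_{p,0}$ is a finite product of step functions, and it is carried along $p$ by piecewise linear time maps. Hence all path curves are piecewise linear. □

### A.2. Proof of Proposition 2

(a) Fix a simple path for each OD pair, and let $\iota=\max_a\iota_a$. Choose an integer $w$ such that $D/w$ is at most every capacity after $T_0$ and every ratio $H_a/(\tau_a+\iota_a)$. Send the missing demand at constant rates during $[T+\iota,T+\iota+w]$, without waiting.

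The capacities are respected. After $T+\iota$, the old vehicles contribute nothing to $U_a(t)-V_a(t-\iota_a)$, and the new ones contribute at most $(\tau_a+\iota_a)D/w\le H_a$. Condition (3) is unchanged up to $T$ and holds afterwards with $e_a(t)=t-\tau_a$. The claim follows with $\kappa=\iota+w+\sum_a\tau_a$.

(b) To *truncate* at time $t$, replace each $F_{p,i}$ by $\min\{F_{p,i},F_{p,L}(t)\}$. This removes the vehicles that arrive after $t$. It preserves (1) and (3). It increases neither the rates nor the differences $U_a(t_2)-V_a(t_1)$ for $t_1\le t_2$. Hence it preserves (2) and does not increase travel time.

Let $z(t)$ be the number of vehicles that arrive after $t$. Put $Z(t)=\sum_{k>t}z(k)$, summed over integers, and $\kappa_1=(\alpha+\gamma)\kappa$. For an integer $t\ge T_0$, the removed vehicles paid $\sigma_s(t)$ each, plus a total of $\gamma\int_t^\infty z\ge\gamma Z(t)$. Truncating at $t$ and then applying (a) therefore increases the cost by at most

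$$\kappa_1z(t)-\gamma Z(t).$$

If this is nonpositive for some integer $t\in(T_0,T]$, use that $t$. Otherwise, $Z(t-1)=z(t)+Z(t)>(1+\gamma/\kappa_1)Z(t)$ for all these $t$. With $\theta=(1+\gamma/\kappa_1)^{-1}$, we obtain

$$z(T)\le Z(T-1)\le\theta^{T-1-T_0}Z(T_0)\le\theta^{T-1-T_0}c(f)/\gamma,$$

and we use $t=T$.

Finally, replace $F_{p,0}(t)$ by $F_{p,1}(t+\tau_{a_0})$. This turns waiting on source links into later departure. It preserves feasibility and FIFO and does not increase the cost. Every inflow rate is now bounded by a sum of outflow capacities, so the solution is regular. □

### A.3. Proof of Proposition 3

Put $\nu=\lceil\log n\rceil$ and $r=\lfloor\log n/(2\log\nu)\rfloor$, so that $\nu^r\le\sqrt n$. For $0\le j\le r$, define

$$\Gamma_j=\{\lfloor ni/\nu^j\rfloor/n:\ i\in\mathbb Z\}.$$

These sets are nested, lie in $\mathbb Z/n$, and are admissible for interpolation. The set $\Gamma_j$ has $\nu^j$ points per unit time and gaps at most $2\nu^{-j}$. Let $f_j$ be the interpolant of $f$ on $\Gamma_j$.

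Fix a link $a$ and write $\rho=\rho^{\rm in}$ for $f$. Let $\mathcal A_j$ and $\mathcal B_j$ be the partitions of $[0,M_a]$ by the points $U_a(t)$ and $V_a(t)$, respectively, for $t\in\Gamma_j$. Write $E[\,\cdot\mid\mathcal A]$ for averaging over the cells of a partition. Write $\|\cdot\|$ for the integral of the $\ell^1$ norm over $[0,M_a]$.

The entering mix of $f_j$ is $E[\rho\mid\mathcal A_j]$. By (3), we have $V_\lambda(t)=R^{\rm in}_\lambda(V_a(t))$ for $t\in\Gamma_j$. Hence the leaving mix of $f_j$ is $E[\rho\mid\mathcal B_j]$.

Let $\rho_j$ be the average of $\rho$ over the common refinement of $\mathcal A_j$ and $\mathcal B_j$. Since $E[\rho\mid\mathcal A_{j+1}]=E[\rho_{j+1}\mid\mathcal A_{j+1}]$ and averaging contracts the norm,

$$\|E[\rho\mid\mathcal A_{j+1}]-\rho_j\|\le\|\rho_{j+1}-\rho_j\|+\|E[\rho_j\mid\mathcal A_{j+1}]-\rho_j\|.$$

The last term comes only from cells of $\mathcal A_{j+1}$ whose interior contains a division point of $\mathcal B_j$. There are at most $T\nu^j$ such cells, each of length at most $2q\nu^{-j-1}$. The term is therefore at most $4qT/\nu$. The same estimate holds with $\mathcal A$ and $\mathcal B$ exchanged. Summing over links gives

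$$\Delta(f_{j+1})\le2\sum_a\|\rho_{j+1}-\rho_j\|+8|A|qT/\nu.\tag{A1}$$

Let $\Psi_j=\sum_a\int_0^{M_a}\operatorname{Ent}(\rho_j)\,dm$, where $\operatorname{Ent}$ is Shannon entropy. A used path has at most $T$ non-destination links. Hence $\sum_aM_a\le DT$, and there are $e^{O(T)}$ visits. It follows that $0\le\Psi_j=O(T^2)$.

On each cell of its partition, $\rho_j$ is the average of $\rho_{j+1}$. Thus $\Psi_j-\Psi_{j+1}$ is the integrated relative entropy of $\rho_{j+1}$ with respect to $\rho_j$. The inequalities of Pinsker and Cauchy–Schwarz give

$$\Psi_j-\Psi_{j+1}\ge\frac12\sum_a\int|\rho_{j+1}-\rho_j|_1^2\,dm\ge\frac1{2DT}\Big(\sum_a\|\rho_{j+1}-\rho_j\|\Big)^2.$$

For some $j<r$, the left side is $O(T^2/r)$. For this $j$, inequality (A1) yields $\Delta(f_{j+1})=O(T^{3/2}/\sqrt r+T/\nu)$. Take $f'=f_{j+1}$. Its grid has gaps at most $2/\nu$, so (6) gives the cost bound. □

### A.4. Proof of Proposition 4

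First let $n$ be finite.

**Step 1: Move to the grid.** Interpolate $f$ on $\mathbb Z/n$. The cost changes by $O(1/n)$, and slopes now change at no more than $2J$ times. Route mixes change only for vehicles that pass during one of at most $J$ steps. Hence the defect increases by at most $4|A|qJ/n$. Call the new solution $f$ again.

For each link, let $e_a(t)$ be the largest $e\le t-\tau_a$ with $U_a(e)=V_a(t)$. It exists by (1) and is nondecreasing in $t$.

**Step 2: Compute admissible rates backwards.** For each path $p=(a_0,\dots,a_L)$, we construct functions $y_i$, constant on steps, with $0\le y_i\le\dot F_{p,i}$. Start with $y_L=\dot F_{p,L}$. Given $y_{i+1}$, put $a=a_i$ and $\lambda=(p,i)$. Define functions almost everywhere on $[0,M_a]$ by

$$\psi(V_a(t))=\frac{y_{i+1}(t)}{\dot V_a(t)},\qquad \chi=\min\{\psi,\rho_\lambda^{\rm in}\}.$$

Note that $\psi\le\rho_\lambda^{\rm out}$. The values of $U_a$ at grid times divide $[0,M_a]$ into cells of length at most $q/n$. On each cell, let $\chi^-$ be the essential infimum of $\chi$. Set

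$$y_i(t)=\chi^-(U_a(t))\,\dot U_a(t).$$

This function is constant on steps. It is at most $\dot F_{p,i}$ because $\chi^-\le\rho_\lambda^{\rm in}$.

If $y_{i+1}$ has $J_{i+1}$ jumps, then $\chi$ has at most $J_{i+1}+4J$ jumps, and $\chi^-$ has at most twice as many. Hence $J_i\le2J_{i+1}+10J$, and all these numbers are $O(2^TJ)$. The functions $\chi$ and $\chi^-$ differ only on cells containing a jump of $\chi$. Therefore

$$\int y_{i+1}-\int y_i=\int(\psi-\chi^-)\le\int(\rho_\lambda^{\rm out}-\rho_\lambda^{\rm in})^++O(2^TJ/n).\tag{A2}$$

**Step 3: Load the network forwards.** Put $G_{p,0}(t)=\int_0^ty_0$. At grid times define

$$G_{p,i+1}(t)=G_{p,i}(e_{a_i}(t)),$$

and interpolate linearly. These curves form $g$. They satisfy (1), and they satisfy (3) at grid times.

We claim that $\dot G_{p,i}\le y_i$ for all $i$. This holds for $i=0$. If it holds for $i$, then on a step $[t,t']$, with $a=a_i$,

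$$G_{p,i+1}(t')-G_{p,i+1}(t)\le\int_{e_a(t)}^{e_a(t')}y_i=\int_{V_a(t)}^{V_a(t')}\chi^-\le\int_{V_a(t)}^{V_a(t')}\psi=\int_t^{t'}y_{i+1}.$$

Both rates are constant on the step, so the claim follows.

**Step 4: Check feasibility and cost.** Every rate of $g$ is at most the corresponding rate of $f$. Hence $g$ respects the capacities and ends by $T$. No flow enters $a$ after $e_a(T)$, so all curves of a path have the same final value. For grid times $t_1\le t_2$,

$$U_a^g(t_2)-V_a^g(t_1)=\int_{e_a(t_1)}^{t_2}\dot U_a^g\le\int_{e_a(t_1)}^{t_2}\dot U_a=U_a(t_2)-V_a(t_1).$$

Taking $t_1=t_2-\iota_a$ gives the storage constraints. Taking $t_1=t_2$ shows that travel time does not increase. Schedule delay cost does not increase either, since arrival rates do not increase and $\sigma_s\ge0$.

Path $p$ loses $\int y_L-\int y_0$ vehicles. Summing (A2) over the $e^{O(T)}$ visits gives the stated bound.

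For $n=\infty$, omit the interpolations, take $\chi^-=\chi$, and apply Steps 3 and 4 at all real times. The error term in (A2) is then absent. □

### A.5. Proof of Theorem 1

Write $\epsilon_n=(\log\log n)^3/\sqrt{\log n}$. Let $f$ be an $n$-FIFO path-based solution of bounded cost, and let $n'\in\{n,\infty\}$. We transform $f$ in four stages.

1. Proposition 2(b) gives a regular $n$-FIFO solution that ends by some $T=O(\log\log n)$, at an extra cost of $O(1/\log n)$.
2. Proposition 3 gives a piecewise linear solution with $J\le T\sqrt n+1$, at a further cost of $O(1/\log n)$.
3. Proposition 4 gives a partial $n'$-FIFO $n'$-solution, at a further cost of $O(1/n)$. The omitted demand is
$$O\!\left(T^{3/2}\sqrt{\frac{\log\log n}{\log n}}\right)+\frac{e^{O(T)}}{\sqrt n}=O\!\left(\frac{(\log\log n)^2}{\sqrt{\log n}}\right).$$
4. Proposition 2(a) restores this demand at a cost of $O(T)$ per vehicle.

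Consequently,

$$\tilde\eta_{n'}\le c(f)+O(\epsilon_n).\tag{A3}$$

Apply Proposition 1 to a nearly optimal link-based $n$-FIFO $n$-solution, and use (A3) with $n'=\infty$. This gives $\eta_\infty\le\eta_n+O(\epsilon_n)$.

Next, a nearly optimal $\infty$-FIFO path-based solution is also $n$-FIFO. Using (A3) with $n'=n$ gives $\tilde\eta_n\le\eta_\infty+O(\epsilon_n)$. Together with (5), these two bounds prove the theorem. □

### A.6. Proof of Theorem 2

With one destination, every link-based solution is FIFO at all times. Hence $\zeta_n=\eta_n\ge\eta_\infty-\gamma D/n$. We show that $\eta_\infty$ is attained by a regular solution with finitely many linear pieces.

**Step 1: A bounded horizon suffices.** Fix a small $\mu>0$. There is an integer $T'\ge T_0$ such that, in every solution of cost at most $\eta_\infty+1$, at most $\mu$ vehicles arrive after $T'$. Put

$$\iota=\max_a\iota_a,\qquad \kappa_2=1+\iota+\sum_a\tau_a,\qquad T^*=T'+\kappa_2+\lceil\alpha\kappa_2/\gamma\rceil.$$

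Decompose such a solution by Proposition 1 and truncate it at $T^*$. Since $\tau_a\ge1$, at most $\mu$ vehicles cross any link end during any unit interval after $T'$.

Fix a simple path for each OD pair. Call $t\in[T'+\iota,T'+\iota+1]$ *good* if a vehicle departing at $t$ on any of these paths, without waiting, finds every capacity at most half used. By Markov's inequality, the other times have measure $O(\mu)$. This is at most $1/2$ for small $\mu$.

Send the removed vehicles at constant rates over the good times. Their total rate is at most $2\mu$, so the capacities are respected for small $\mu$. For $t\ge T'+\iota$, we also have $U_a(t)-V_a(t-\iota_a)\le(\iota_a+2)\mu\le H_a$. Each such vehicle now pays at most $\alpha\kappa_2+\sigma_s(T'+\kappa_2)\le\sigma_s(T^*)$, so the cost has not increased.

As in Appendix A.2, the solution can be made regular. By the Arzelà–Ascoli theorem, there is therefore an optimal regular link-based solution that ends by $T^*$.

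**Step 2: Finitely many pieces suffice.** For $x\in[0,1]$, let $w(x)$ list the values $U_a(k+x)$ and $V_a(k+x)$ for all links and all integers $0\le k<T^*$. Fix $w(0)$ and $w(1)$ at their values in the optimal solution.

The remaining constraints say that $w(x)$ lies in a fixed polyhedron $X$ and $\dot w(x)$ lies in a fixed bounded box $Y$. After integration by parts, the cost is a constant plus $\int_0^1d\cdot w$ for a fixed vector $d$. The feasible set is convex and compact, so some extreme point $w$ is optimal.

Let $\mathcal L(x)$ be the subspace orthogonal to the normals of the constraints of $X$ that are tight at $w(x)$. There are finitely many such subspaces, and $\dot w(x)\in Y\cap\mathcal L(x)$ almost everywhere. We claim that $\dot w(x)$ is almost everywhere a vertex of this polytope.

Otherwise, there are a vector $v\ne0$ and a set $E$ of positive measure on which $v\in\mathcal L(x)$ and $\dot w(x)\pm v\in Y$. Take a density point $x_0\in E$ and a short interval $I$ around it. Choose a nonzero function $\phi$ supported on $E\cap I$, with $|\phi|\le1$ and zero integral. Then both functions $w\pm v\int_0^x\phi$ are feasible: constraints tight at $w(x_0)$ are unaffected, and the others remain slack on $I$. This contradicts extremality.

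Hence the derivative of $d\cdot w$ takes finitely many values. Moreover, $d\cdot w$ is convex. Otherwise it would lie strictly above its chord inside some interval, and replacing $w$ by its chord there would be feasible and cheaper. Thus $d\cdot w$ has finitely many linear pieces. Replacing $w$ by its chord on each piece gives the required optimum.

**Step 3: Return to the grid.** By Proposition 1, this optimum is the aggregate of a piecewise linear path-based solution that is FIFO at all times. Its defect is zero, and its parameters $T$ and $J$ do not depend on $n$. Propositions 4 and 2(a) give $\tilde\eta_n\le\eta_\infty+O(1/n)$. □

### A.7. Proof of Proposition 5

Trace the vehicles by Proposition 1. A vehicle that leaves its source link at $t\ge1$ and arrives at $t'$ travels for at least $t'-(t-1)$. Equality holds in the reference solution.

Up to $T_1$, the reference solution saturates the exits of the source links and of the links that precede destination links. Consider the vehicles of any other solution that are not late. The distributions of their times $t$ and $t'$ are dominated by those of the reference solution, and each lacks mass $\ell$. Their total travel time is therefore at least the reference total minus $T_1\ell$.

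Each late vehicle arrives after $T_0$ and pays at least $\gamma(T_0-T_1)$. The excess TSTC is at least $(\gamma(T_0-T_1)-\alpha T_1)\ell\ge\ell$. □

### A.8. Proof of Proposition 6

In this proof, constants in $O(\cdot)$ depend only on $K$, and in particular not on $\Lambda$. Take a movement-based $n$-FIFO $n$-solution with $\ell$ late vehicles. Write $U_i^s,V_i^s$ for the curves of color $s$ on $b_i$. For a curve $F$ and an interval $I=[t,t']$, put $F(I)=F(t')-F(t)$.

Consider five groups of gates: each of the first three rows of Table 2, the entries of the parallel links, and their exits. Up to $T_1$, the capacity of each group equals the demand that must cross it. Hence each group leaves at most $\ell$ capacity unused.

**Step 1: Construct colored intervals.** Level $j$ consists of $(K-3)^j$ triples of consecutive intervals, colored red, blue, red. All intervals of a level have disjoint interiors. Level 0 is the triple $(P_1,P_2,P_3)$.

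Let $\pi(t)$ be the last grid time in $W$ with $V_0(\pi(t))\le U_0(t)$. For $i\ge4$ and grid times in $W$, choose the entry times $e_i$ in (3) for $b_i$ to be nondecreasing and to lie in $P_i$. For an interval $I=[t,t']$ of level $j$, put

$$I^*=[\pi(t),\pi(t')],\qquad I_i=[e_i(\pi(t)),e_i(\pi(t'))]\quad(4\le i\le K).$$

The intervals $I_i$ inherit the color of $I$ and form level $j+1$. Since the maps are monotone, they preserve triples and disjointness of interiors.

Put $w_j=\Lambda K^{-j}$. For an interval of level $j$ and color $s$, define

$$\operatorname{err}(I)=\big||I|-w_j\big|+\big(|I|-U_0^s(I)\big).$$

Both terms are nonnegative. Let $E_j$ be the sum of the errors over level $j$. During each of $P_1,P_2,P_3$, only vehicles of its color can reach $b_0$, so $E_0\le\ell$.

**Step 2: Bound the growth of the error.** Let $\xi(I)$ be the sum of three quantities:

- $K/n$;
- the unused capacity of all gates during $I$, $I^*$, and the $I_i$;
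- the number of vehicles that enter $b_0$ during $I$ and remain on it at $T_1$.

The sum of $\xi(I)$ over level $j$ is $O(\ell+(K-3)^j/n)$. Fix $I$, let $s$ be its color, and write $\xi=\xi(I)$.

The value $V_0(\pi(t))$ lies within $K/n$ of $\min\{U_0(t),V_0(T_1)\}$. FIFO on $b_0$ therefore gives

$$V_0(I^*)=U_0(I)+O(\xi),\qquad V_0^s(I^*)=U_0^s(I)+O(\xi).$$

The gates are saturated up to $\xi$, so $K|I^*|=|I|+O(\xi)$. FIFO on $b_i$ gives $U_i(I_i)=V_i(I^*)$ and $U_i^s(I_i)=V_i^s(I^*)$. In particular,

$$|I_i|=|I|/K+O(\xi).\tag{A4}$$

The inflow capacity of the destination link of color $s$ implies

$$\sum_{i\ge4}U_i^s(I_i)\le K|I^*|-V_0^s(I^*)=|I|-U_0^s(I)+O(\xi).\tag{A5}$$

During $I_i$, the flow of color $s$ into the parallel links is $|I_i|-O(\xi)$, and only $b_0$ and $b_i$ are open. Thus

$$|I_i|-U_0^s(I_i)=U_i^s(I_i)+O(\xi).\tag{A6}$$

Equations (A4)–(A6) give $\sum_i\operatorname{err}(I_i)\le\operatorname{err}(I)+O(\xi)$. Sum over intervals and levels. Since $K-3\ge2$, there is a constant $B\ge1$, depending only on $K$, such that

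$$E_j+\ell\le B\big((j+1)\ell+(K-3)^j/n\big).\tag{A7}$$

**Step 3: Choose a level that link $u$ cannot resolve.** Take an integer $\Lambda\ge4000B$. For large $n$, choose $j\ge1$ with $K^j\le10n<K^{j+1}$. Write $w=w_j$ and $N=(K-3)^j$. Then

$$\frac{400B}{n}\le w\le\frac{(K-1)\Lambda}{5n}.\tag{A8}$$

We claim that

$$\ell\ge\frac{Nw}{400B(j+1)}.\tag{A9}$$

Suppose not. Then (A7) and (A8) give $E_j+\ell\le Nw/200$. For each triple, add its three errors and the unused exit capacity of $u$ during the triple. For at least $N/2$ triples, this sum is at most $w/100$.

In each interval of such a triple, $u$ discharges between $0.99w$ and $1.01w$ vehicles. At least $0.99w$ of them go to $b_0$ in each red interval, and at most $0.01w$ do so in the blue interval.

Write $U_{ub_0}=R\circ U_u$. Movement-based FIFO gives $V_{ub_0}(t)=R(V_u(t))$ at grid times. Both sides are nondecreasing and rise by at most $1/n$ per step, so they always differ by at most $1/n\le w/400$. Hence, on the images under $V_u$ of the three intervals, the mean slope of $R$ is above, below, and above $1/2$, in this order.

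The function $R$ is linear on each cell cut out by the values of $U_u$ at grid times. Some cell of positive length with slope below $1/2$ must therefore lie between two cells with slope above $1/2$ that meet the first and third images. This middle cell is contained in the union of the three images, so its length is at most $3.03w$.

The middle cell corresponds to a step in $(1,2]$. By (A8), the red source link could discharge at least $5w$ in that step, so at least $w$ of its capacity is unused. Different triples give different steps. Hence $\ell\ge Nw/2$, contrary to our supposition. This proves (A9).

Finally, put $\varepsilon_K=\log_K\big(K/(K-3)\big)$. Then $Nw=\Lambda(K^j)^{-\varepsilon_K}\ge\Lambda(10n)^{-\varepsilon_K}$, while $j=O(\log n)$. Choose $K$ with $\varepsilon_K<\varepsilon$. Then (A9) gives $\ell\ge n^{-\varepsilon}$ for all large $n$. □

## References

Anderson, E.J., Philpott, A.B., 1994. On the solutions of a class of continuous linear programs. SIAM J. Control Optim. 32.

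Bar-Gera, H., Carey, M., 2022. Constructing a cell transmission model solution adhering fully to first-in-first-out conditions. Transp. Res. Part B.

Carey, M., 1992. Nonconvexity of the dynamic traffic assignment problem. Transp. Res. Part B 26(2), 127–133.

Carey, M., Bar-Gera, H., Watling, D., Balijepalli, C., 2014. Implementing first-in-first-out in the cell transmission model for networks. Transp. Res. Part B 65, 105–118.

Fleischer, L., Skutella, M., 2007. Quickest flows over time. SIAM J. Comput. 36(6), 1600–1630.

Graf, L., Harks, T., Schwarz, J., 2024. A decomposition theorem for dynamic flows. arXiv:2407.04761 (revised 2026).

Jin, W.L., Jayakrishnan, R., 2005. First in, first out properties of a commodity-based kinematic wave simulation model. Transp. Res. Rec. 1934.

Long, J., Szeto, W.Y., 2019. Link-based system optimum dynamic traffic assignment problems in general networks. Oper. Res. 67(1), 167–182.

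Long, J., Wang, C., Szeto, W.Y., 2018. Dynamic system optimum simultaneous route and departure time choice problems: Intersection-movement-based formulations and comparisons. Transp. Res. Part B 115, 166–206.

Merchant, D.K., Nemhauser, G.L., 1978. A model and an algorithm for the dynamic traffic assignment problems. Transp. Sci. 12(3), 183–199.

Pullan, M.C., 1995. Forms of optimal solutions for separated continuous linear programs. SIAM J. Control Optim. 33.

Pullan, M.C., 1997. A study of general dynamic network programs with arc time-delays. SIAM J. Optim. 7.

Sipione, D., Como, G., Nilsson, G., 2026. A convex formulation of the multi-commodity dynamic traffic assignment. arXiv:2603.17981.

Tao, T., 2006. Szemerédi's regularity lemma revisited. Contrib. Discrete Math. 1(1), 8–28.

Yperman, I., 2007. The link transmission model for dynamic network loading. Ph.D. dissertation, Katholieke Universiteit Leuven.

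Ziliaskopoulos, A.K., 2000. A linear programming model for the single destination system optimum dynamic traffic assignment problem. Transp. Sci. 34(1), 37–49.
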